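# Penalized Likelihood Guarantees Only Half of the Zeros That Identify an Oblique Factor Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** An oblique model with $M$ factors needs $M(M-1)$ zero loadings to be locally identified. We ask how many of them a penalty on the loadings must supply when the factor correlations are free and unpenalized. For every concave nondecreasing penalty, any $m$ columns of a strict local maximizer carry at least $m(m-1)/2$ independent zeros. For the $\ell_1$, SCAD and MCP penalties and $4M$ variables, these inequalities describe exactly what can occur, even at global maximizers. We also study normal data from uncorrelated factors, each with the same even number $n\ge4$ of parallel indicators. There the $\ell_1$ estimator with regularization parameter $o(N^{-1/2})$ leaves about $\kappa_nM^{3/2}$ rotational dimensions undetermined, when first $N\to\infty$ and then $M\to\infty$. In the same limit, the size of the chi-square test that counts nonzero estimates tends to one.

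---

For a matrix $A$, write $\|A\|_1=\sum|a_{pk}|$, $\langle A,B\rangle=\operatorname{tr}(A^TB)$ and $\|A\|=\langle A,A\rangle^{1/2}$. The vector of ones is $\mathbf 1$, and $x_-=\max(-x,0)$. The symbol $|J|$ denotes the size of a finite set or the length of an interval. Given the sample covariance matrix $S\succ0$ of $N$ observations on $P$ variables, the maximum likelihood (ML) discrepancy is
$$D(\Sigma,S)=\operatorname{tr}(\Sigma^{-1}S)-\log\det(\Sigma^{-1}S)-P.$$

Huang, Chen, and Weng (2017) allow penalized likelihood (PL) to start from a structural equation model that is not identified. Their local oracle theorem assumes that the zeros of the quasi-true parameter identify the model, and their test of fit obtains its degrees of freedom by counting nonzero parameters. The question studied here is whether the zeros of the *estimate* identify the model that it selects. Each result below uses some of the following conditions.

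**Condition A.** The covariance structure is $\Sigma(\theta)=\Lambda\Phi\Lambda^T+\Psi\succ0$. Here $\Lambda$ is any $P\times M$ matrix with $M\ge2$, $\Phi$ is any positive definite correlation matrix, and $\Psi$ is diagonal and nonnegative. The mean is unrestricted and is profiled out, so the PL criterion is
$$\mathcal U(\theta,\gamma)=-\tfrac12D(\Sigma(\theta),S)-\sum_{p,k}\rho(|\lambda_{pk}|,\gamma),\qquad\gamma>0.\tag{1}$$

**Condition B.** The function $\rho(\cdot,\gamma)$ is concave and nondecreasing on $[0,\infty)$.

**Condition C.** The penalty is $\ell_1$, SCAD or MCP. In particular, $\rho(t,\gamma)=\gamma t$ for all $t$ ($\ell_1$) or for $t\le\gamma$ (SCAD), and $\rho(t,\gamma)=\gamma t-t^2/(2\delta)$ for $t\le\delta\gamma$ (MCP).

**Condition D.** $P=nM$ for an even number $n\ge4$.

**Condition E.** The observations are a normal random sample with covariance matrix $\Sigma^*=\lambda^2L_0L_0^T+\psi I$, where $L_0=I_M\otimes\mathbf 1_n$ and $\lambda,\psi>0$.

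Condition A is the penalized oblique factor model of Hirose and Yamamoto (2014). Condition B contains the monotone concave losses of Jennrich (2006), and Condition C is a special case of it. Condition D fixes the size of the examples. Condition E describes a perfect simple structure with equal loadings and uncorrelated factors. The fitted model still estimates $\Phi$.

Let $r_k=r_k(\Lambda)\le M-1$ be the rank of the rows of $\Lambda$ that vanish in column $k$, with $r_k=0$ if there are none. Column $k$ contains at least $r_k$ zeros. The matrices $B$ for which $\Lambda B$ retains all zeros of $\Lambda$ form a linear space of dimension $\sum_k(M-r_k)$. Fixing the factor variances removes $M$ dimensions. Hence, if $\Lambda$ has full column rank,
$$\Delta(\Lambda)=\sum_{k=1}^M(M-1-r_k)\tag{2}$$
is the dimension of the rotational indeterminacy left in the selected model. Local identification requires $\Delta=0$, which is the classical rank condition (see Jöreskog, 1969; Peeters, 2012). Without any zeros, $\Delta=M(M-1)$.

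**Theorem 1 (half identification).** Under Conditions A and B, let $\hat\theta$ be a strict local maximizer of $\mathcal U(\theta,\gamma)$ for any $S\succ0$. Then

(a) $\hat\Lambda$ has full column rank;

(b) for every $K\subset\{1,\dots,M\}$,
$$\sum_{k\in K}r_k\ge\binom{|K|}{2},\tag{3}$$
and in particular $\Delta(\hat\Lambda)\le M(M-1)/2$.

If $\rho(\cdot,\gamma)$ is strictly increasing, the same holds at every local maximizer without a zero column.

*Proof:* Hats are omitted. A pair $(\Lambda',\Phi')$ with $\Phi'\succ0$ can be standardized to $(\Lambda'C,\,C^{-1}\Phi'C^{-1})$, where $C=\operatorname{diag}(\Phi')^{1/2}$. This preserves $\Lambda'\Phi'\Lambda'^T$. If the diagonal entries of $\Phi'$ are at most one, standardizing does not increase the penalty.

For (a), a zero column is impossible at a strict maximizer, because the correlations of that factor could be varied freely. Suppose that there is no zero column and that $\Lambda v=0$ for some $v\ne0$. For small $t>0$, standardize $(\Lambda,\Phi-tvv^T)$. This preserves $\Sigma$, enlarges no column of $\Lambda$, and shrinks at least one. Strictness is contradicted.

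For (b), the $K\times K$ matrices $E$ satisfying
$$E\Phi_{KK}+\Phi_{KK}E^T=0$$
form a space of dimension $\binom{|K|}2$. Pad them with zeros to size $M\times M$. Requiring $\Lambda E$ to vanish wherever $\Lambda$ does imposes at most $\sum_{k\in K}r_k$ independent linear constraints. If (3) fails, there is therefore a solution $E\neq0$.

Put $B_t=I+tE$, $\Lambda_t=\Lambda B_t$ and $\Phi_t=B_t^{-1}\Phi B_t^{-T}$, so that $\Lambda_t\Phi_t\Lambda_t^T=\Lambda\Phi\Lambda^T$. On the $K\times K$ block,
$$(I+tE)\Phi_{KK}(I+tE)^T=\Phi_{KK}+t^2E\Phi_{KK}E^T.\tag{4}$$
For small $t\ne0$, it follows that $\Phi_{KK}-(\Phi_t)_{KK}$ is positive semidefinite and nonzero. Thus all diagonal entries of $\Phi_t$ are at most one, and at least one is smaller.

Near $t=0$, the zero loadings stay zero and the others keep their signs. The penalty of $\Lambda_t$ is therefore concave in $t$, and for one of $\pm t$ it is at most the penalty of $\Lambda$. Standardizing gives a nearby parameter with the same likelihood and no larger penalty. This parameter differs from $\theta$. Otherwise $E$ would be diagonal by (a), and the only diagonal solution is $E=0$. Strictness is again contradicted.

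If $\rho$ is strictly increasing and no column is zero, both standardizations strictly lower the penalty. This proves the last assertion. ∎

In linear regression, an isolated lasso solution has linearly independent active predictors (see Tibshirani, 2013), and the number of nonzero coefficients estimates the degrees of freedom (Zou, Hastie, & Tibshirani, 2007). The analogous conclusion here would be $\Delta=0$. Nonlinear $\ell_1$ problems are known to lack such a guarantee in general (see Watson, 1980). Arguments that rotate a solution to force contacts also appear in the study of minimal enclosing boxes (O'Rourke, 1985).

The inequalities (3), with equality for the full set, are Landau's (1953) conditions for the scores of a tournament. The next theorem shows that they are the only restrictions.

**Theorem 2 (sharpness).** Assume Conditions A, C and D, and let $\gamma>0$. Let $r\in\{0,\dots,M-1\}^M$ satisfy (3). Then there is a nonempty open set $\mathcal S$ of positive definite matrices such that

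(a) for every $S\in\mathcal S$, global maximizers exist, and each has rank vector $r$ and exactly $r_k$ zeros in column $k$, after the factors are reordered;

(b) for almost every $S\in\mathcal S$, all global maximizers are strict local maximizers;

(c) for the $\ell_1$ penalty, one set $\mathcal S$ serves for all sufficiently small $\gamma$, and it contains a matrix that satisfies the model exactly.

The proof uses three lemmas. Let $\mathcal B$ be the set of invertible $M\times M$ matrices whose inverse has rows of unit length. If the $P\times M$ matrix $A$ has rank $M$, the solutions of $\Lambda\Phi\Lambda^T=AA^T$ are exactly
$$\Lambda=AB,\qquad\Phi=(B^TB)^{-1},\qquad B\in\mathcal B.$$
Let $h$ be nondecreasing and 1-Lipschitz on $[0,\infty)$, with $h(t)=t-\eta t^2$ on $[0,2P]$ for some $\eta\ge0$. Define
$$F(A,B)=\sum_{p,k}h(|(AB)_{pk}|),\qquad F^*(A)=\inf_{B\in\mathcal B}F(A,B).$$
Signed permutations of the columns of $B$ preserve both $\mathcal B$ and $F$.

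**Lemma 1.** Under Condition D, the following statements hold uniformly in $h$ when $\eta$ is small.

(a) For $A$ near $L_0$, the infimum $F^*(A)$ is attained and is Lipschitz in $A$. All minimizers lie in a fixed compact subset of $\mathcal B$, and the entries of the corresponding $AB$ are at most $2P$ in absolute value.

(b) Let $A_0$ be near $L_0$, let $\Psi_0\succ0$ be diagonal, and fix a neighborhood of $(A_0,\Psi_0)$. If $S$ is close enough to $\Sigma_0=A_0A_0^T+\Psi_0$ and $w>0$ is small enough, then
$$\tfrac12D(\Sigma(\theta),S)+w\sum_{p,k}h(|\lambda_{pk}|)\tag{5}$$
attains its minimum. Every minimizer has the form $(AB,(B^TB)^{-1},\Psi)$, where $(A,\Psi)$ lies in that neighborhood and $B$ minimizes $F(A,\cdot)$.

*Proof:* For $A$ near $L_0$ and small $\eta$, we have $F(A,I)<3P/2<h(2P)$. Hence $F(A,B)\le3P/2$ bounds the entries of $AB$ by $2P$, and so bounds $B$. Since $B^{-1}$ has unit rows, $B$ lies in a fixed compact set. Part (a) follows.

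For (b), it suffices to consider parameters at which (5) is no larger than at $(A_0,I,\Psi_0)$. These satisfy
$$D(\Sigma(\theta),S)\le D(\Sigma_0,S)+3Pw.$$
Thus $\Sigma(\theta)\to\Sigma_0$ as $S\to\Sigma_0$ and $w\to0$. The positive semidefinite summands $\Lambda\Phi\Lambda^T$ and $\Psi$ stay bounded, and each limit point gives an $M$-factor decomposition of $\Sigma_0$.

By Theorem 5.1 of Anderson and Rubin (1956), the two summands of such a decomposition are unique if the loading matrix, after deletion of any row, contains two disjoint submatrices of rank $M$. Every matrix near $L_0$ has this property. Therefore $\Psi\to\Psi_0$, and $\Lambda\Phi\Lambda^T=AA^T$ with $A\to A_0$. The problem reduces to minimizing the continuous function $\frac12D(AA^T+\Psi,S)+wF^*(A)$ on a compact neighborhood of $(A_0,\Psi_0)$. ∎

The second lemma finds the zeros of the optimal rotation of $L_0+\varepsilon X$. Divide the rows into consecutive blocks $I_1,\dots,I_M$ of size $n$. The vector $x_{jk}=(X_{pk})_{p\in I_j}$ is called *cell* $(j,k)$ of $X$.

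Suppose that the entries within each off-diagonal cell are distinct. For $j\ne k$, let $x_{jk}^-<x_{jk}^+$ be the two middle entries of $x_{jk}$, and put $J_{jk}=[-x_{jk}^+,-x_{jk}^-]$. Let $s_{jk}$ equal $1$ on the upper half of the entries and $-1$ on the lower half. Let $G$ be the matrix with off-diagonal cells $s_{jk}$ and diagonal cells $\mathbf 1$. Then $L_0^TG=nI$, and $b=X^TG$ has off-diagonal entries
$$b_{jk}=\langle x_{jj},s_{jk}\rangle+\langle x_{kj},\mathbf 1\rangle+\sum_{i\ne j,k}\langle x_{ij},s_{ik}\rangle.\tag{6}$$
For each pair of factors, consider
$$q_{jk}(u,v)=b_{jk}u+b_{kj}v+n\left(\tfrac12u^2+2uv+\tfrac12v^2\right),\qquad(u,v)\in J_{jk}\times J_{kj}.\tag{7}$$

Call $X$ *regular* if every $q_{jk}$ has a unique minimizer, and its partial derivative there is nonzero in each coordinate that lies at an endpoint. Cell $(j,k)$ is *vacant* if the minimizing $u$ is interior to $J_{jk}$, and *occupied* otherwise. The quadratic form in (7) is indefinite, so $(j,k)$ and $(k,j)$ are never both vacant.

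**Lemma 2.** Let $X$ be regular and $A_\nu=L_0+\varepsilon_\nu X_\nu$, where $X_\nu\to X$ and $0<\varepsilon_\nu\to0$. Let $h=h_\nu$ have $\eta_\nu=o(\varepsilon_\nu^2)$. For large $\nu$, the minimizer $B$ of $F(A_\nu,\cdot)$ is unique up to signed column permutations. With a suitable column order, $A_\nu B$ has exactly one zero in each occupied cell and no other zero. Moreover, $r_k(A_\nu B)$ is the number of occupied cells in column $k$.

*Proof:* The index $\nu$ is suppressed where possible.

*1. Localization.* For $B\in\mathcal B$, each column of $B$ has inner product one with a unit row of $B^{-1}$. Hence $\|L_0B\|_1=n\|B\|_1\ge nM$, with equality only at signed permutation matrices. By Lemma 1(a), $F(A,B)=n\|B\|_1+O(\varepsilon)$ both at $I$ and at every minimizer. After a signed permutation, the minimizers therefore tend to $I$.

Near $I$, the off-diagonal part $W$ of $B$ is a smooth coordinate on $\mathcal B$. Expanding the squared row lengths of $B^{-1}$ gives
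$$B_{jj}=1+\sum_{k\ne j}\left(W_{jk}W_{kj}+\tfrac12W_{jk}^2\right)+O(\|W\|^3).\tag{8}$$
Thus $\|B\|_1=M+\|W\|_1+O(\|W\|^2)$. It follows that the minimizers have $W=\varepsilon E$ with $E$ bounded.

*2. Second-order expansion.* For $p\in I_j$ and $k\ne j$, put $y_{pk}(E)=G_{pk}(AB)_{pk}/\varepsilon$. On bounded sets of $E$,
$$y_{pk}(E)\to G_{pk}(X_{pk}+E_{jk})\quad\text{in }C^2.\tag{9}$$
The entries of $AB$ in diagonal cells are positive. Since $|x|=gx+2(gx)_-$ for $g=\pm1$,
$$\|AB\|_1=n\operatorname{tr}B+\varepsilon\langle X_\nu^TG,B\rangle+2\varepsilon\sum(y_{pk})_-.$$
Subtract $\eta\|AB\|^2$, use (8), drop a constant and divide by $\varepsilon^2$. The objective becomes
$$Q_\nu(E)+\frac2\varepsilon\sum\big(y_{pk}(E)\big)_-,\tag{10}$$
where $Q_\nu\to Q=\sum_{j<k}q_{jk}(E_{jk},E_{kj})$ in $C^2$ on bounded sets.

The limits in (9) are all nonnegative exactly on the box $\prod_{j\neq k}J_{jk}$. Every limit point of the minimizers lies in this box, since otherwise (10) would diverge along them. Comparison with interior points of the box shows that the limit point minimizes $Q$ there. By regularity, all minimizers tend to the unique such point $E^*$.

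*3. Exact zeros.* Near $E^*$, only one $y_{pk}$ in each occupied cell can vanish, and all other $y_{pk}$ are positive. Use the former as coordinates $y$, together with the entries $e=(E_{jk})$ of the vacant cells. By (9), this change of coordinates converges in $C^2$ to one that only shifts and reflects each coordinate.

At $E^*$, each derivative of $Q$ in a $y$ coordinate is nonnegative by minimality and nonzero by regularity. On a fixed small cube, the corresponding derivatives of $Q_\nu$ therefore lie in $(0,2/\varepsilon)$ for large $\nu$. Equation (10) then forces $y=0$.

No pair of factors has two vacant cells, so the Hessian of $Q$ in $e$ is $nI$. Hence $Q_\nu$ is strictly convex on $\{y=0\}$ within the cube, and the minimizer is unique. Finally, the rows that vanish in a given column belong to different blocks. They converge to different coordinate vectors and so are linearly independent. ∎

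**Lemma 3.** Let a set of off-diagonal cells contain at most one of $(j,k)$ and $(k,j)$ for each pair. Then it is the set of vacant cells of some regular $X$ for which $L_0^TX$ is symmetric. All matrices near $X$ are regular and have the same vacant cells.

*Proof:* Fix $x\in\mathbb R^n$ with distinct entries whose middle two are $-1$ and $0$. Let $s$ mark its upper and lower halves by $\pm1$. Put
$$x_{jj}=js,\qquad x_{jk}=x_{kj}=x+t_{jk}\mathbf 1\quad(j<k).$$
The shifted coordinates $u'=u+t_{jk}$ and $v'=v+t_{jk}$ range over $[0,1]^2$. Since $\langle\mathbf 1,s\rangle=0$, Equation (6) gives
$$n^{-1}\partial_uq_{jk}=a+u'+2v',\qquad n^{-1}\partial_vq_{jk}=a+(k-j)+2u'+v',$$
where
$$a=j-2t_{jk}+n^{-1}\{\langle x,\mathbf 1\rangle+(M-2)\langle x,s\rangle\}.$$
The number $a$ can thus be chosen separately for each pair.

- If $a=-1/2$, then $\partial_vq_{jk}>0$ throughout. The minimizer is $(u',v')=(1/2,0)$, and $(j,k)$ is vacant.
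- If $a+(k-j)=-5/2$, then $\partial_uq_{jk}<0$ throughout. The minimizer is $(1,1/2)$, and $(k,j)$ is vacant.
- If $a=1$, both derivatives are positive. The minimizer is $(0,0)$, and neither cell is vacant.

All the inequalities used are strict, so they persist near $X$. ∎

*Proof of Theorem 2:* Take $r_k$ copies of each index $k$. By (3) and Hall's marriage theorem, each pair $\{j,k\}$ can be assigned its own copy of one of its members. Declare $(j,k)$ occupied if the pair is assigned to $k$. Declare further off-diagonal cells of column $k$ occupied until there are $r_k$ of them. Lemma 3 supplies a regular $X$ with this pattern.

By Lemma 2, for a sufficiently small fixed $\varepsilon$, its conclusion holds for every $L_0+\varepsilon X'$ with $\|X'-X\|\le\varepsilon$ and every $h$ with $\eta\le\varepsilon^3$. Put $A_0=L_0+\varepsilon X$ and $\Sigma_0=A_0A_0^T+I$.

Now substitute $S=c^2S'$, $\Lambda=c\Lambda'$ and $\Psi=c^2\Psi'$. The discrepancy is unchanged, and $-\mathcal U$ becomes (5) with
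$$w=c\gamma,\qquad h(t)=\rho(ct,\gamma)/(c\gamma).$$
For small $c$, Condition C gives $\eta=0$ or $\eta=c/(2\delta\gamma)$, and $w$ is small. Lemma 1(b) then proves (a), with $\mathcal S$ equal to $c^2$ times a neighborhood of $\Sigma_0$. For the $\ell_1$ penalty and small $\gamma$ one may take $c=1$, which proves (c).

For (b), the function $S\mapsto\sup_\theta\{\mathcal U(\theta,\gamma)-\frac12\log\det S\}$ is a finite-valued supremum of affine functions. It is convex and hence differentiable almost everywhere. Each maximizer supplies the subgradient $-\frac12\Sigma(\hat\theta)^{-1}$, so $\Sigma(\hat\theta)$ is unique for almost every $S$. By the Anderson–Rubin theorem, it determines $\hat\Psi$ and $\hat\Lambda\hat\Phi\hat\Lambda^T$. Lemma 2 then leaves only finitely many maximizers, and each is strict. ∎

Hirose and Yamamoto (2015) and Liu, Wallin, Chen, and Moustaki (2023) related PL with small $\gamma$ to rotation. That a perfect simple structure minimizes the rotation criterion is due to Jennrich (2006). Liu et al. (2023) proved uniqueness of this minimizer and consistency of the rotated estimate. The start of Step 1 in Lemma 2 is a special case of their results. Those results do not determine which sample loadings are exactly zero, because this depends on the second-order terms in (7).

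By Theorem 2(c), there is an open set of populations for which the $\ell_1$ estimator has $\Delta=M(M-1)/2$ with probability tending to one whenever $\gamma\to0$. The deficiency caused by sampling error alone, when the population has a perfect simple structure, is derived next. Let $g_n$ be the expected distance between the two middle values of $n$ independent standard normal variables, and put
$$\kappa_n=g_n\sqrt{n/(2\pi)}.$$
For example, $\kappa_4\approx0.474$.

**Theorem 3 (three-halves law).** Assume Conditions A, D and E. Let $\hat\theta$ be a global maximizer for the $\ell_1$ penalty, with $\sqrt N\gamma\to0$.

(a) For fixed $M$ and $N\to\infty$, $\Delta(\hat\Lambda)$ converges in distribution to a variable $\Delta_M$ that takes each value in $\{0,\dots,M(M-1)/2\}$ with positive probability. With probability tending to one, $\hat\Lambda$ has exactly $M(M-1)-\Delta(\hat\Lambda)$ zeros.

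(b) For fixed $n,\lambda,\psi$ and $M\to\infty$, $\Delta_M/M^{3/2}\to\kappa_n$ in mean square. In particular, $\mathbb P(\Delta_M=0)\to0$.

*Proof:* By rescaling, take $\lambda=1$. Every $A$ near $L_0$ can be rotated orthogonally to $L_0+Y$ with $Y$ small and $L_0^TY$ symmetric. Use $\vartheta=(Y,\Psi)$ as the local parameter. Write the off-diagonal cells of $Y$ as $y_{jk}=y_{jk}^\circ+\bar y_{jk}\mathbf 1$, where $y_{jk}^\circ\perp\mathbf 1$ and $\bar y_{jk}=\bar y_{kj}$.

At the true parameter, the differential of $\Sigma$ has diagonal blocks $y_{jj}\mathbf 1^T+\mathbf 1y_{jj}^T+d\Psi_j$. Since $n\ge3$, such a block determines $y_{jj}$ and $d\Psi_j$. The off-diagonal blocks are $y_{jk}\mathbf 1^T+\mathbf 1y_{kj}^T$.

Because $\Sigma^*$ is block diagonal, the information form $\frac12\operatorname{tr}\{(\Sigma^{*-1}d\Sigma)^2\}$ splits over blocks. The pair $j<k$ contributes
$$\frac{n(\|y_{jk}^\circ\|^2+\|y_{kj}^\circ\|^2)}{\psi(\psi+n)}+\frac{4n^2\bar y_{jk}^2}{(\psi+n)^2}.\tag{11}$$
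The information is therefore positive definite. Standard ML theory (e.g., Browne, 1984) shows that the ML estimator $\tilde\vartheta$ satisfies $\sqrt N\tilde Y\to_DX$. Here $X$ is normal, with full support on the subspace where $L_0^TX$ is symmetric.

By the block decomposition and (11), the diagonal cells of $X$, its centered off-diagonal cells and its cell means $\bar x_{jk}$, $j<k$, are all independent. Their laws depend neither on $M$ nor on the indices. Each $x_{jk}^\circ$ is a centered sample of $n$ independent $\mathcal N(0,\sigma^2)$ variables, where $\sigma^2=\psi(\psi+n)/n$.

By Lemma 1, the PL value $\hat\vartheta$ is consistent and minimizes $\frac12D+\gamma F^*$, with $F^*$ Lipschitz. With probability tending to one, $D$ is strongly convex on a fixed ball containing $\hat\vartheta$ and $\tilde\vartheta$. For constants $c_1,c_2>0$,
$$c_1\|\hat\vartheta-\tilde\vartheta\|^2\le D(\hat\vartheta)-D(\tilde\vartheta)\le c_2\gamma\|\hat\vartheta-\tilde\vartheta\|.\tag{12}$$
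Thus $\hat\vartheta-\tilde\vartheta=O_p(\gamma)$, and $\sqrt N\hat Y\to_DX$.

The matrix $X$ is almost surely regular. Given the off-diagonal cells, the rectangles in (7) are fixed, and $(b_{jk},b_{kj})$ has a density by (6). The minimum of (7) is concave in these two coefficients, and the minimizer is unique wherever that minimum is differentiable. A zero partial derivative in an endpoint coordinate confines the coefficients to finitely many lines.

Apply Lemma 2 with $\varepsilon=N^{-1/2}$, using an almost surely convergent representation of $\sqrt N\hat Y$. This proves the convergence and the zero count in (a), with $\Delta_M$ equal to the number of vacant cells of $X$. Lemma 3 shows that every stated value has positive probability.

For (b), let $\pi_M$ be the probability that $(1,2)$ is vacant. Condition on the four cells $x_{11},x_{12},x_{21},x_{22}$. This fixes $J_{12}$ and $J_{21}=[v_-,v_+]$. By (6), $(b_{12},b_{21})$ is then a fixed vector plus
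$$\sum_{i=3}^M(\xi_i,\zeta_i),\qquad\xi_i=\langle x_{i1}^\circ,s_{i2}\rangle,\quad\zeta_i=\langle x_{i2}^\circ,s_{i1}\rangle.$$
The summands are independent and identically distributed, and independent of the four cells. Each coordinate is exactly $\mathcal N(0,n\sigma^2)$.

The pair $(\xi_i,\zeta_i)$ has a bounded density. Indeed, on each of the finitely many events that fix $(s_{i1},s_{i2})$, it agrees with a pair of independent normal variables.

For independent, identically distributed centered vectors with finite variance and bounded density, the density of the normalized sum converges uniformly to its normal limit (Bhattacharya & Rao, 1976, Theorem 19.1). Here the limit density $\varphi$ is such that $\varphi(0,\cdot)$ is even and has integral $f_0=(2\pi n\sigma^2)^{-1/2}$. For any bounded interval $T$, any $R\ge0$ and either sign, Fatou's lemma gives the conditional bound
$$\liminf_{M\to\infty}\sqrt M\,\mathbb P(b_{12}\in T,\ \pm b_{21}>R)\ge\tfrac12f_0|T|.\tag{13}$$
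On the other hand, $b_{12}$ is conditionally normal, so $\sqrt M\,\mathbb P(b_{12}\in T)\to f_0|T|$. Both bounds in (13) are therefore limits, and
$$\sqrt M\,\mathbb P(b_{12}\in T,\ |b_{21}|\le R)\to0.\tag{14}$$

Let $T_\pm=-n(\operatorname{int}J_{12}+2v_\pm)$. Each interval has length $n|J_{12}|$, and vacancy of $(1,2)$ requires $b_{12}\in T_+\cup T_-$. Let $R$ be the maximum of $n|2u+v|$ on the rectangle.

- If $b_{21}>R$, the minimizer has $v=v_-$, and vacancy is equivalent to $b_{12}\in T_-$.
- If $b_{21}<-R$, the minimizer has $v=v_+$, and vacancy is equivalent to $b_{12}\in T_+$.

By (13) and (14), $\sqrt M$ times the conditional probability of vacancy tends to $f_0n|J_{12}|$. For $M\ge3$ it is also bounded by a constant multiple of $|J_{12}|$, whose mean is $\sigma g_n$. Dominated convergence gives
$$\sqrt M\,\pi_M\to f_0n\sigma g_n=\kappa_n.\tag{15}$$
Hence $\mathbb E\Delta_M=M(M-1)\pi_M\sim\kappa_nM^{3/2}$.

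Finally, vacancy of $(j,k)$ depends only on $x_{jj}$, $x_{kk}$, $\bar x_{jk}$ and the centered off-diagonal cells in columns $j$ and $k$. Disjoint pairs of factors therefore have independent vacancy indicators. Each ordered pair meets at most $4M$ ordered pairs, so
$$\operatorname{Var}\Delta_M\le4M\,\mathbb E\Delta_M=O(M^{5/2})=o(M^3).$$
This proves (b). ∎

The deficiency affects the usual test of fit. Let $\hat e$ count the nonzero loadings together with all means, unique variances and factor correlations. The test compares $N\,D(\Sigma(\hat\theta),S)$ with the $1-\alpha$ quantile of the chi-square distribution on $P(P+3)/2-\hat e$ degrees of freedom.

**Corollary 1.** Under the assumptions of Theorem 3, let $0<\alpha<1$, and let $\alpha_M$ be the limiting rejection probability of this test as $N\to\infty$. Then

(a) $\alpha_M>\alpha$ for every $M\ge2$;

(b) $\alpha_M\to1$ as $M\to\infty$;

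(c) the test has limiting size $\alpha$ if $\hat e$ is replaced by $\hat e-\Delta(\hat\Lambda)$.

*Proof:* Put $d=\{(P-M)^2-P-M\}/2$. By Theorem 3(a), the nominal degrees of freedom equal $d-\Delta(\hat\Lambda)>0$ with probability tending to one. By (12), the statistic differs from the ML statistic by $O_p(N\gamma^2)=o_p(1)$.

In the normal limit, $X$ is determined by the projection of the sampling error on the tangent space of the model. The statistic is the squared length of the orthogonal residual, in the information metric. Its limit is therefore $\chi_d^2$ and is independent of $X$. This proves (c) and gives
$$\alpha_M=\mathbb P\big(\chi_d^2>\chi^2_{d-\Delta_M,\,1-\alpha}\big).$$
Part (a) follows from $\mathbb P(\Delta_M>0)>0$. For (b), $d=O(M^2)$, so $\chi_d^2=d+O_p(M)$ and the critical value is $d-\Delta_M+O(M)$. By Theorem 3(b), $\Delta_M/M\to\infty$ in probability. ∎

Refitting the selected model without the penalty does not change Corollary 1, because the refitted discrepancy lies between the ML and PL discrepancies. The correction in (c) parallels the use of rank in place of a count for the lasso (Tibshirani & Taylor, 2012).

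These results do not conflict with the oracle theorems of Huang et al. (2017). For SCAD and MCP, the sets constructed in Theorem 2 depend on $\gamma$ and have loadings that are small relative to it. Theorem 3 concerns the $\ell_1$ penalty with $\sqrt N\gamma\to0$. Its proof uses the equal loadings, the uncorrelated factors and the even block size, and no claim is made when $M$ grows together with $N$. Orthogonal models and penalized factor correlations are not covered.
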